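# Certifying Edges in Multi-Experiment Hawkes Networks: False Discovery Control and the Cost of Common Input

Claude

*Autonomous unpublished manuscript*

## Abstract

Spike trains are often recorded under many conditions, each observed too briefly to test a weak connection. Pooling helps if the networks are similar, but similarity cannot be taken for granted. We give a procedure that controls the false discovery proportion among the condition-specific edges of $M$ stable, fully observed nonlinear Hawkes networks on $p$ units. The networks may be unrelated and dense. We assume bounded total input to each unit, a known smooth, bounded, increasing link, a known exponentially decaying kernel, and recordings of length $T\gtrsim\log(pM)$.

We then study the recording length needed to find most edges. Suppose the networks have bounded degree and order $p$ edges of size at least $b$, with $1/p\le b\le b_0$, and form $K\le p/4$ unknown groups with identical parameters. Put $T_{\rm est}=b^{-2}(K\log p/M+\log K/p)$. Up to constants and an additive $\log(pM)$, the optimal length for overall control is $T_{\rm est}+b^{-2}(pM)^{-1/2}$. For control in each experiment, $T_{\rm est}+b^{-2}p^{-1/2}+b^{-1}$ suffices, and this is optimal for the exponential kernel when $p\le b^{-3}$. The term $b^{-1}$ is the cost of excluding common input. Family-wise error control requires length of order at least $b^{-2}\log(pM)$, even when all networks are identical.

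## 1. Introduction

Multivariate Hawkes processes (Hawkes, 1971) are a standard model for the connectivity of simultaneously recorded neurons. Many studies record the same neurons briefly under a series of stimuli (e.g., Bolding and Franks, 2018). The scientific claims then concern particular conditions: neuron $j$ excites neuron $i$ in experiment $m$.

Wang and Shojaie (2021) proposed to estimate such networks jointly and to test their edges along a learned hierarchy of experiments. They control the family-wise error rate (FWER), and they ask for false discovery control that survives a misspecified hierarchy. Behind this lies a more basic question. Can inference borrow strength from other experiments, as estimation does, and remain valid if those experiments are unrelated?

Existing methods leave this open. The edge test of Wang, Kolar and Shojaie (2020) requires a sparse network and $\log p=o(T^{1/5})$. Linkerhägner et al. (2026) recover one sparse, weakly coupled linear network in time of order $\log p$, and Mossel and Sridhar (2026) study recovery without stationarity. Structured testing procedures (Yekutieli, 2008; Li and Barber, 2019; Bogomolov et al., 2021) reduce the multiplicity correction applied to individual $p$-values. However, when $T\ll b^{-2}$, no individual test of an edge of size $b$ has useful power.

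We show that most edges can still be reported in this regime, with a finite-sample bound on the false discovery proportion (FDP). Our procedure takes bounded-degree networks proposed by any joint estimator and uses held-out data to bound the number of false edges among them. It is valid for all networks satisfying the stability and regularity assumptions of Section 4.

The main obstacle is confounding. Two unconnected neurons with a shared input of strength $\sqrt b$ look like a connected pair of strength $b$. That input may differ between experiments, and a short recording cannot locate it. We show that its total amount can be bounded in time of order $1/b$ without locating it. For the exponential kernel and $p\le b^{-3}$, we show that this time is necessary.

As an example of the results in Section 5, take the exponential kernel, $b=p^{-1/3}$, and $M=p$ experiments in two unknown groups. The recording length needed to find most edges is then as follows.

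| Error guarantee | Length of each recording |
|---|---|
| FDP over all experiments | $O(\log p)$ |
| FDP in each experiment | $\Theta(p^{1/3})$ |
| FWER | $\Omega(p^{2/3}\log p)$ |

Several ingredients have a long history. Estimating a squared error on held-out data comes from the theory of honest confidence balls (Li, 1989; Robins and van der Vaart, 2006), and it explains the square-root terms in our rates. Confidence bounds on false discoveries are studied by Goeman and Solari (2011). Our edge statistic is a Papangelou residual (Baddeley et al., 2005) whose bias is a product of two errors, as in Chernozhukov et al. (2018). Our global statistic uses the shift predictor of Perkel et al. (1967).

Section 2 describes the model and Section 3 the procedure. Section 4 gives its guarantees, and Section 5 gives lower bounds and optimal observation times. Proofs are in Appendix A.

## 2. Background: The Hawkes Process

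Let $N=(N_1,\dots,N_p)$ be a stationary point process with intensities
$$
\lambda_i(t)=g(y_i(t)),\qquad y_i(t)=\mu_i+\beta_i^\top x(t),\qquad x_j(t)=\int_{-\infty}^{t-}\kappa(t-s)\,dN_j(s).
$$
The link $g$ and kernel $\kappa$ are known. A *network* is a parameter $\theta=(\mu,B)$, where $B=(\beta_{ij})$ has rows $\beta_i^\top$. Coefficients may have either sign. We observe $M$ independent processes on $[0,T]$, with networks $\theta^{(1)},\dots,\theta^{(M)}$.

A *claim* assigns a sign to a coefficient $\beta^{(m)}_{ij}$. It is false if the coefficient is zero or has the opposite sign. For a set $G$ of experiments, $\mathrm{FDP}_G$ is the proportion of false claims among those reported in $G$, with $0/0=0$.

We partition the experiments into fixed *blocks* of size $L$. The blocks specify where errors are counted and express no belief about similarity. A procedure is *valid* at a given parameter if
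$$
\mathbb P(\mathrm{FDP}_G>\alpha)\le\alpha\quad\text{for every block }G.
$$
The false discovery rate in each block is then at most $2\alpha$. Taking $L=M$ gives overall control, and $L=1$ gives control in each experiment.

Fix $b\in(0,1]$, and call an edge *strong* if $|\beta^{(m)}_{ij}|\ge b$. The *power* of a procedure is the expected fraction of all strong edges that it reports with the correct sign.

## 3. Certifying Multi-Experiment Networks

Let $\tau=T/20\ge1$, and cut each recording into five segments of length $4\tau$. The last quarter of a segment is its *window*, which we identify with $[0,\tau]$. All statistics below use the truncated kernel $\kappa\mathbf 1_{[0,\tau]}$ in place of $\kappa$.

### 3.1 Joint Estimation

Fix constants $d$ and $R$. A *proposal* is a parameter $\hat\theta=(\hat\mu,\hat B)$ with $|\hat\mu_i|+\|\hat\beta_i\|_1\le R$ and at most $d$ nonzero entries in each row and column of $\hat B$. It claims the sign of every coefficient with $|\hat\beta_{ij}|\ge b/2$. We write $\hat E$ for this set of edges, $\hat y_i=\hat\mu_i+\hat\beta_i^\top x$, and $\hat\lambda_i=g(\hat y_i)$.

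The $M$ proposals may be computed in any way from the first segments of all recordings. For instance, one may prune and clip the fused estimator of Wang and Shojaie (2021).

Our optimality results use a minimum description length estimator (Barron and Cover, 1991). Let $\mathcal L$ be a finite list of $M$-tuples of proposals, with code lengths $\ell$ satisfying $\sum_{\vartheta\in\mathcal L}e^{-\ell(\vartheta)}\le1$. Using the first windows, set
$$
\hat\vartheta=\arg\max_{\vartheta\in\mathcal L}\Big\{\sum_{m,i}\int_0^\tau\big(\log\lambda_i^{(m),\vartheta}\,dN_i^{(m)}-\lambda_i^{(m),\vartheta}\,dt\big)-4\ell(\vartheta)\Big\},\tag{1}
$$
where $\lambda_i^{(m),\vartheta}$ is the intensity computed from $\vartheta^{(m)}$. Similarity between networks enters through the code length.

### 3.2 Residual Statistics

Fix one experiment, and put $d\hat\epsilon_i=dN_i-\hat\lambda_i\,dt$. Let $J_j=\{j\}\cup\{k:\hat\beta_{kj}\ne0\}$. Define two events on the interval $(t-1,t)$:

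- $A_j^0(t)$: no unit in $J_j$ fires.
- $A_j^1(t)$: unit $j$ fires exactly once, and no other unit in $J_j$ fires.

Set $h_j(t)=\mathbf 1_{A_j^1(t)}-\mathbf 1_{A_j^0(t)}\hat q_j(t)$, where
$$
\hat q_j(t)=\int_{t-1}^t\hat\lambda_j(s)\exp\Big(-\sum_{k\in J_j}\int_s^t\big\{g(\hat y_k(u)+\hat\beta_{kj}\kappa(u-s))-\hat\lambda_k(u)\big\}\,du\Big)ds.
$$
Under the proposal, $\hat q_j$ is the odds of $A_j^1$ against $A_j^0$ given all other spikes before $t$. Thus $h_j$ isolates the effect of one spike of $j$.

The *edge statistic*, computed on window 2, is
$$
Z_{ij}=\frac1\tau\int_0^\tau h_j\,d\hat\epsilon_i,\qquad(i,j)\in\hat E.
$$
The *global statistic* uses windows 2 and 3, indicated by superscripts. For $1\le i,l\le p$,
$$
Y_{i0}=\frac1\tau\int_0^\tau d\hat\epsilon_i^{[2]},\qquad
Y_{il}=\frac1{2\tau}\int_0^\tau\big(x_l^{[2]}-x_l^{[3]}\big)\big(d\hat\epsilon_i^{[2]}-d\hat\epsilon_i^{[3]}\big).
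$$
Compute $Z'$ and $Y'$ in the same way from windows 4 and 5. For experiment $m$, define
$$
U_m=b^{-2}\langle Z,Z'\rangle+b^{-1}\langle Y,Y'\rangle.\tag{2}
$$
The two weights differ for a reason. The global statistic has about $p^2$ entries and is noisy, but it is needed only to exclude confounding. Confounding has a second-order effect on the edge statistic, so the weight $b^{-1}$ is enough.

### 3.3 The Certificate

Let $n_G$ be the number of proposed claims in a block $G$, and let $V_G$ be the number of these that are false. For $\varepsilon\in(0,1)$, define
$$
\bar V_G=C_1\Big(\sum_{m\in G}U_m+\frac{C_2\eta_G}{\varepsilon}\Big),\qquad
\eta_G=\frac{\sqrt{n_G}+bp\sqrt{|G|}}{Tb^2},
$$
with the constants $C_1,C_2$ of Theorem 1. If $n_G=0$, set $\bar V_G=0$.

**Algorithm 1.**

1. Compute the proposals from the first segments.
2. For each block $G$, compute $\bar V_G$ with $\varepsilon=\alpha/(12d)$.
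3. Report the proposed claims in $G$ if $\bar V_G\le\alpha n_G$. Otherwise report nothing in $G$.

## 4. Validity and Power

The following assumptions are in force throughout.

**Assumption 1.** The link has four bounded continuous derivatives, with $0<\lambda_-\le g\le\lambda_+$ and $0<g'\le1$.

**Assumption 2.** The kernel satisfies $0\le\kappa(t)\le\kappa_0e^{-\nu t}$ for some $\nu>0$, together with $\int_0^\infty\kappa\le1$ and $\int_0^1\kappa\ge1/2$.

These cover sigmoid links with a positive floor and the kernel $\kappa(t)=e^{-t}$. The numerical bounds are normalizations.

**Assumption 3.** With $\Omega=(|\beta_{ij}|)$, each network satisfies $\|\Omega\|_{\rm op}\le\gamma<1$ and $|\mu_i|+\|\beta_i\|_1\le R$ for all $i$.

Let $\Theta$ be the set of these networks. They may have all $p^2$ edges. The letters $c,C$ denote positive constants depending only on $g,\kappa_0,\nu,\gamma,R,d$, and also on $\alpha$ in statements involving $\alpha$. Write
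$$
D(\theta,\hat\theta)=\sum_i\big(|\mu_i-\hat\mu_i|+\|\beta_i-\hat\beta_i\|_1\big)^2.
$$

**Theorem 1.** *There are constants $C_1,C_2$ with the following property. For any networks in $\Theta^M$, any proposals computed from the first segments, and any block $G$,*
$$
V_G\le\bar V_G\le C\Big(b^{-2}\sum_{m\in G}D(\theta^{(m)},\hat\theta^{(m)})+\frac{\eta_G}{\varepsilon}\Big)
$$
*with probability at least $1-\varepsilon-CpMe^{-cT}$.*

The first inequality holds however badly the proposals misjudge similarity. The second shows that accurate proposals are certified.

**Theorem 2.** *If $T\ge C\log(2pM)$, Algorithm 1 is valid on all of $\Theta^M$.*

*Suppose also that each network has at least $p/4$ strong edges and that the column sums of each $\Omega^{(m)}$ are at most $\gamma$. Let some $\vartheta\in\mathcal L$ satisfy $\sum_mD(\theta^{(m)},\vartheta^{(m)})\le cb^2pM$. Then Algorithm 1 with estimator (1) has power at least $1-\alpha$ whenever*
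$$
T\ge C\Big\{\log(2pM)+\frac{\ell(\vartheta)}{b^2pM}+\frac1{b^2\sqrt{pL}}+\frac1{b\sqrt L}\Big\}.\tag{3}
$$

Let $\Theta_b\subset\Theta$ consist of the networks with at least $p/4$ edges, all strong, with in- and out-degrees at most $d$, and with column sums of $\Omega$ at most $\gamma$.

Theorem 2 applies to any form of similarity that gives a short description. For example, suppose networks in $\Theta_b$ sit on the vertices of an unknown tree, with at most $r$ parameter changes in total along its branches. Coding one rounded network, the tree and the changes gives
$$
\ell\le C\{p\log(p/b)+M\log M+r\log(pM/b)\}.
$$
A list with one element gives a result about checking a given network.

**Corollary 1.** *Let $M=1$ and $\theta^\circ\in\Theta_b$. If $T\ge C\{\log(2p)+b^{-2}p^{-1/2}+b^{-1}\}$, there is a procedure that is valid on $\Theta$ and has power at least $1-\alpha$ at $\theta^\circ$.*

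When $b^{-2}\le p\le e^{1/b}$, checking therefore takes time $O(1/b)$. Finding the edges without a proposal takes time at least of order $b^{-2}\log p$, by Theorem 4 below.

## 5. Optimal Observation Times

We first show that common input imposes a real cost. Let $\theta^{\rm pair}$ have $\mu=0$ and $\lfloor p/4\rfloor$ disjoint pairs of units. Within each pair, all four coefficients equal $b$, including the two self-coefficients. All other coefficients are zero.

**Theorem 3.** *Let $\kappa(t)=e^{-t}$, $p\ge4$, $T\ge1$ and $b\le b_0$, where $b_0$ is a small constant. There is a prior on networks in $\Theta$ that share no edge with $\theta^{\rm pair}$, such that the law of one recording under this prior is within total variation distance*
$$
C\big(\sqrt{Tb}+\sqrt{pTb^4}\big)
$$
*of its law under $\theta^{\rm pair}$.*

Hawkes (1971) observed that a self-exciting process can have the same second-order properties as a doubly stochastic one. Theorem 3 compares entire laws, and the units supplying the common input are themselves observed.

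Let $\mathcal A_K$ be the set of tuples in $\Theta_b^M$ with at most $K$ distinct networks. Define $T_{\rm all}$, $T_{\rm each}$ and $T_{\rm FWER}$ as the infimum of the lengths $T\ge1$ at which some procedure has power at least $1-\alpha$ throughout $\mathcal A_K$ and, throughout $\Theta^M$, respectively:

- is valid with $L=M$;
- is valid with $L=1$;
- makes any false claim with probability at most $\alpha$.

Put
$$
T_{\rm est}=\frac1{b^2}\Big(\frac{K\log p}{M}+\frac{\log K}{p}\Big).
$$

**Theorem 4.** *Fix $\alpha\in(0,1/20]$ and $d\ge2$. There are constants $p_0,b_0$ such that the following hold for $p\ge p_0$, $1/p\le b\le b_0$ and $1\le K\le\min(M,p/4)$.*

*(a) For overall control,*
$$
c\Big(T_{\rm est}+\frac1{b^2\sqrt{pM}}\Big)\le T_{\rm all}\le C\Big(T_{\rm est}+\frac1{b^2\sqrt{pM}}+\log(pM)\Big).
$$

*(b) For control in each experiment,*
$$
c\Big(T_{\rm est}+\frac1{b^2\sqrt p}\Big)\le T_{\rm each}\le C\Big(T_{\rm est}+\frac1{b^2\sqrt p}+\frac1b+\log(pM)\Big).
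$$
*If $\kappa(t)=e^{-t}$ and $p\le b^{-3}$, then also $T_{\rm each}\ge c/b$.*

*(c) For family-wise control, $T_{\rm FWER}\ge cb^{-2}\log(pM)$.*

*The lower bound $cT_{\rm est}$ in (a) and (b) holds even if validity is required only on $\mathcal A_K$.*

For $K\ge2$ we have $b^{-2}(pM)^{-1/2}\le CT_{\rm est}$. So when groups must be learned, overall protection against misspecified similarity costs only a constant factor and an additive logarithm. Part (c) holds even for $K=1$. No hierarchy can therefore remove the factor $b^{-2}\log(pM)$ under family-wise control.

## 6. Discussion

The benefit of joint inference depends on the error guarantee. Overall false discovery control can attain the pooled rate. Control in each experiment must also exclude common input in that experiment. Family-wise control cannot pool in this way.

The results have several limits. The link, kernel and stability constants are known, and all units are observed. The certificate's constants are not optimized, and we make no claim about small-sample performance. Estimator (1) is an exhaustive search, although Theorem 1 applies equally to fast estimators. The power results count background parameters as part of the similarity, whereas validity allows them to vary freely. Finally, we have not determined whether the term $1/b$ is necessary for other kernels or for $p>b^{-3}$.

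## References

Baddeley, A., Turner, R., Møller, J. and Hazelton, M. (2005). Residual analysis for spatial point processes. *J. R. Stat. Soc. B* 67.

Bai, Z. and Hsing, T. (2005). The broken sample problem. *Probab. Theory Related Fields* 131.

Barron, A. and Cover, T. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37.

Bogomolov, M., Peterson, C., Benjamini, Y. and Sabatti, C. (2021). Hypotheses on a tree: new error rates and testing strategies. *Biometrika* 108.

Bolding, K. and Franks, K. (2018). Recurrent cortical circuits implement concentration-invariant odor coding. *Science* 361.

Brémaud, P. (1981). *Point Processes and Queues.* Springer.

Brémaud, P. and Massoulié, L. (1996). Stability of nonlinear Hawkes processes. *Ann. Probab.* 24.

Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.

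Davis, L. and Kresin, C. (2026). Optimal estimating equations for compact-memory Hawkes processes. arXiv:2606.22730.

Goeman, J. and Solari, A. (2011). Multiple testing for exploratory research. *Statist. Sci.* 26.

Hawkes, A. (1971). Spectra of some self-exciting and mutually exciting point processes. *Biometrika* 58.

Last, G. and Penrose, M. (2011). Martingale representation for Poisson processes with applications to minimal variance hedging. *Stochastic Process. Appl.* 121.

Li, A. and Barber, R. (2019). Multiple testing with the structure-adaptive Benjamini–Hochberg algorithm. *J. R. Stat. Soc. B* 81.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* 17.

Linkerhägner, J., Bortolasi, M., Baldassari, L., de Hoop, M. and Dokmanić, I. (2026). On minimal observation time for recovering latent Hawkes networks. arXiv:2605.08400.

Mossel, E. and Sridhar, A. (2026). Detecting mutual excitations in non-stationary Hawkes processes. arXiv:2601.11717.

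Perkel, D., Gerstein, G. and Moore, G. (1967). Neuronal spike trains and stochastic point processes II. *Biophys. J.* 7.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34.

Torrisi, G. (2016). Gaussian approximation of nonlinear Hawkes processes. *Ann. Appl. Probab.* 26.

Wang, X., Kolar, M. and Shojaie, A. (2020). Statistical inference for networks of high-dimensional point processes. arXiv:2007.07448.

Wang, X. and Shojaie, A. (2021). Joint estimation and inference for multi-experiment networks of high-dimensional point processes. arXiv:2109.11634.

Yekutieli, D. (2008). Hierarchical false discovery rate-controlling methodology. *J. Amer. Statist. Assoc.* 103.

## Appendix A. Proofs

Set $\kappa=0$ on $(-\infty,0]$, and let $e_k$ be the $k$th coordinate vector. Let $\Pi_1,\dots,\Pi_p$ be independent unit-rate Poisson measures on $\mathbb R\times[0,\lambda_+]$, with filtration $\mathcal F_t$. The stationary process is an adapted function of $\Pi$ in which $N_i$ keeps the points $(t,z)$ of $\Pi_i$ with $z\le\lambda_i(t)$ (Brémaud and Massoulié, 1996). Write $d\tilde N_i=dN_i-\lambda_i\,dt$.

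### A.1 Lemmas for the Upper Bounds

A *trial* is a stationary process with the same network and the truncated kernel. The first lemma is a standard block coupling; compare Davis and Kresin (2026).

**Lemma 1.** *The $5M$ segments can be coupled with independent trials so that, with probability at least $1-CpMe^{-cT}$, each segment agrees with its trial on its last three quarters. Trials 2 to 5 are independent of the first segments.*

*Proof.* Drive each trial by $\Pi$ on its own segment and by a fresh Poisson measure elsewhere. This gives the independence statements.

Shift the segment to $[0,4\tau]$. Let $v_i(t)$ be the expected absolute difference of the two intensities, which is also the rate of disagreeing spikes. Separating spikes inside the segment, earlier spikes and the kernel's tail gives
$$
\|v(t)\|_2\le\gamma\int_0^t\kappa(t-u)\|v(u)\|_2\,du+C\sqrt p\,e^{-\nu\min(t,\tau)}.
$$
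Choose $c\le\nu/4$ with $\gamma\int e^{ct}\kappa(t)\,dt\le(1+\gamma)/2$. Multiplying by $e^{ct}$ and taking the supremum gives $\|v(t)\|_2\le C\sqrt p\,e^{-ct}$. The expected number of disagreements on $[\tau,4\tau]$ is thus at most $Cpe^{-c\tau}$. Sum over segments. ∎

Our statistics use only the last $2\tau+1\le3\tau$ time units of a segment. In Lemmas 2 to 6, we may therefore take $N$ to be a trial and $\kappa$ to be the truncated kernel, which still satisfies Assumption 2.

Let $N^{k,s}$ be obtained by inserting a spike of unit $k$ at time $s$ and continuing with the same $\Pi$. The Poisson Clark–Ocone formula (Last and Penrose, 2011) represents a centered square-integrable function of $\Pi$ as the compensated integral of its conditionally expected add-one differences. For a square-integrable function $\Phi$ of the spikes in a bounded interval, it gives
$$
\Phi(N)-\mathbb E\Phi(N)=\sum_k\int H_k\,d\tilde N_k,\qquad H_k(s)=\mathbb E[\Phi(N^{k,s})-\Phi(N)\mid\mathcal F_{s-}].\tag{4}
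$$
Torrisi (2016) also applies Poisson calculus to this embedding.

Say that $\Phi$ has *sensitivity* $(a,\psi)$ if adding or removing a spike of unit $l$ at time $u$ changes it by at most $a_l\psi(u)$.

**Lemma 2.** *If $\Phi$ has sensitivity $(a,\psi)$, then*
$$
|H_k(s)|\le\sum_{n\ge0}(a^\top\Omega^n)_k\int\psi(s+u)\,\kappa^{*n}(du),\tag{5}
$$
*where $\kappa^{*0}$ is the point mass at zero. With $F=\Phi(N)-\mathbb E\Phi(N)$:*

1. *$|H_k(s)|\le C\|a\|_2\|\psi\|_\infty$.*
2. *$\|F\|_{L^2}\le C\|a\|_2\|\psi\|_2$ and $\|F\|_{L^4}\le C\|a\|_2(\|\psi\|_2+\|\psi\|_\infty)$.*
3. *If the column sums of $\Omega$ are at most $\gamma$ and $\|a\|_\infty\|\psi\|_\infty\le C$, then $\mathbb Ee^{-tF}\le\exp(Ct^2\|a\|_2^2\|\psi\|_2^2)$ for $0\le t\le1$.*

*Proof.* Let $\Xi_l$ count the spikes of unit $l$ that belong to exactly one of $N$ and $N^{k,s}$. After time $s$, its intensity is
$$
|\lambda_l^{k,s}(u)-\lambda_l(u)|\le\sum_j\Omega_{lj}(\kappa*\Xi_j)(u).\tag{6}
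$$
Taking conditional expectations and iterating gives
$$
\mathsf m^0(du):=\mathbb E[\Xi(du)\mid\mathcal F_s]\le\sum_{n\ge0}\Omega^ne_k\,\kappa^{*n}(du-s).\tag{7}
$$
Since $|\Phi(N^{k,s})-\Phi(N)|\le\sum_la_l\int\psi\,d\Xi_l$, this proves (5).

Part 1 follows from $\|\Omega^n\|_{\rm op}\le\gamma^n$. Young's inequality gives the deterministic bound $\sum_k\int H_k^2\le C\|a\|_2^2\|\psi\|_2^2$. Part 2 then follows from the martingale isometry and the Burkholder–Rosenthal inequality.

In part 3, (5) gives $|H_k|\le C$. The exponential supermartingale of $-t\sum_k\int H_k\,d\tilde N_k$ has correction term $\sum_k\int(e^{-tH_k}-1+tH_k)\lambda_k\le Ct^2\sum_k\int H_k^2$, which gives the claim. ∎

Now fix a proposal, and put
$$
\delta=B-\hat B,\quad\Delta_i=\lambda_i-\hat\lambda_i,\quad r_i=\|y_i(0)-\hat y_i(0)\|_{L^2},\quad\rho=\sum_ir_i^2.
$$
Let $\Gamma_{il}=|\beta_{il}|+|\hat\beta_{il}|$. Then $\Delta_i$ is $\Gamma_{il}$-Lipschitz in $x_l$, and $\|\Gamma\|_{\rm op}\le C$. The mean $S=\mathbb EY$ has entries $S_{i0}=\mathbb E\Delta_i$ and $S_{il}=\operatorname{Cov}(\Delta_i,x_l)$. We also use
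$$
\psi_\tau(u)=\int_0^\tau e^{-\nu(t-u)}\mathbf 1_{\{u<t\}}\,dt,\qquad\|\psi_\tau\|_\infty\le C,\quad\|\psi_\tau\|_2^2\le C\tau.
$$

**Lemma 3.** *We have $cI\preceq\operatorname{Cov}(x(0))\preceq CI$. Moreover,*
$$
\|\delta_i\|_2\le Cr_i,\qquad r_i\le C,\qquad\mathbb E|\Delta_i|\ge cr_i,\qquad c\rho\le\|S\|_2^2\le C\rho,\qquad\rho\le CD(\theta,\hat\theta).
$$

*Proof.* The function $v^\top x(0)$ has sensitivity $(|v|,\kappa(-\cdot))$. Lemma 2 gives the upper covariance bound and $\|v^\top(x-\mathbb Ex)\|_{L^4}\le C\|v\|_2$.

For this function, the inserted spike contributes exactly $v_k\kappa(-s)$ to $H_k(s)$. Bounding its later effects by (7) gives
$$
\|H(s)-v\kappa(-s)\|_2\le\|v\|_2\sum_{n\ge1}\kappa^{*(n+1)}(-s).
$$
Choose $t_0\le1$ with $\int_0^{t_0}\kappa=1/3$. Then $\int_0^{t_0}\kappa^{*(n+1)}\le3^{-n-1}$, so $\int_{-t_0}^0\|H(s)\|_2\,ds\ge\|v\|_2/6$. By (4) and Cauchy–Schwarz, the variance is at least $\lambda_-\|v\|_2^2/36$.

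Let $w=y_i(0)-\hat y_i(0)$. The preceding bounds give $|\mathbb Ew|+\|\delta_i\|_2\le Cr_i$ and $\|w\|_{L^4}\le Cr_i$. Minkowski's inequality gives $r_i\le C(|\mu_i-\hat\mu_i|+\|\delta_i\|_1)$, so $r_i\le C$ and $\rho\le CD$.

We have $\mathbb E|y_i|+\mathbb E|\hat y_i|\le C$. Hence, for a large constant $K_0$, the event $\{|y_i|\vee|\hat y_i|>K_0\}$ contributes at most $r_i^2/2$ to $\mathbb Ew^2$. Since $\Delta_iw\ge0$ always and $g'$ is bounded below on $[-K_0,K_0]$,
$$
cr_i^2\le\mathbb E(\Delta_iw)=S_{i0}\,\mathbb Ew+\sum_{l\ge1}S_{il}\delta_{il}\le C\|S_i\|_2r_i.
$$
Thus $\|S_i\|_2\ge cr_i$. The reverse bound follows from $|\Delta_i|\le|w|$ and the upper covariance bound.

The same display gives $\|\Delta_i\|_{L^2}\ge cr_i$. Since $\|\Delta_i\|_{L^4}\le Cr_i$, Hölder's inequality gives $\mathbb E|\Delta_i|\ge cr_i$. ∎

The next lemma controls the global statistic without any bound on the true degrees.

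**Lemma 4.** *Let $f=\Delta-\mathbb E\Delta$ and $\xi=x-\mathbb Ex$. For every matrix $A$,*
$$
\operatorname{Var}\int_0^\tau f(t)^\top A\,\xi(t)\,dt\le C\tau\|A\|_F^2.
$$

*Proof.* We first prove a weighted form of (7). Let $\Psi\ge0$ have a sensitivity for which the bound in Lemma 2(1) equals $w$. Let $X$ be either $\Psi(N)$ or $\Psi(N^{k,s})$, and put $X_u=\mathbb E[X\mid\mathcal F_u]$ for $u\ge s$.

The proof of Lemma 2(1) uses only (6), so it also applies after a spike has been inserted. Hence $X_u$ has jumps of size at most $w$, and $X_s\le\mathbb E[\Psi(N)\mid\mathcal F_s]+w$. For deterministic $\varphi\ge0$ supported in $(s,\infty)$, optional projection and compensation give
$$
\begin{aligned}
\mathbb E\Big[X\int\varphi\,d\Xi_l\,\Big|\,\mathcal F_s\Big]
&\le\mathbb E\Big[\int\varphi(u)(X_{u-}+w)\,\Xi_l(du)\,\Big|\,\mathcal F_s\Big]\\
&\le\sum_j\Omega_{lj}\,\mathbb E\Big[(X+w)\int\varphi(u)(\kappa*\Xi_j)(u)\,du\,\Big|\,\mathcal F_s\Big].
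\end{aligned}
$$
So the locally finite measure $\mathsf m(du)=\mathbb E[X\,\Xi(du)\mid\mathcal F_s]$ has an atom $X_se_k$ at $s$, and after $s$ it is at most $\Omega\,\kappa*(\mathsf m+w\mathsf m^0)$. Iterating and using (7),
$$
\mathsf m(du)\le\sum_{n\ge0}\big\{\mathbb E[\Psi(N)\mid\mathcal F_s]+(n+1)w\big\}\,\Omega^ne_k\,\kappa^{*n}(du-s).\tag{8}
$$

Now apply (4) to the integral in the lemma. With primes denoting evaluation at $N^{k,s}$, the integrand changes by
$$
(f'-f)^\top A\xi'+f^\top A(\xi'-\xi).
$$
For the first term, use $|f_i'-f_i|\le\sum_l\Gamma_{il}\,\kappa*\Xi_l$. Apply (8) to $\Psi_{i,t}=|(A\xi(t))_i|$. By Lemma 2, both its constant $w_i$ and its $L^2$ norm are at most $C\|A_{i\cdot}\|_2$. The contribution of this term to $H(s)$ is bounded coordinatewise by
$$
\sum_{n\ge0}\int_0^\tau(\Gamma\Omega^n)^\top v^n(s,t)\,\kappa^{*(n+1)}(t-s)\,dt,\qquad v_i^n(s,t)=\mathbb E[\Psi_{i,t}(N)\mid\mathcal F_s]+(n+1)w_i.
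$$
Here $\mathbb E\|v^n(s,t)\|_2^2\le C(n+1)^2\|A\|_F^2$. By Cauchy–Schwarz in $t$, the $n$th summand has $L^2(ds\,d\mathbb P)$ norm at most $C(n+1)\gamma^n\sqrt\tau\|A\|_F$. These norms are summable.

The second term is treated in the same way, with $\Psi_{l,t}=|(A^\top f(t))_l|$ and the identity matrix in place of $\Gamma$. This function has sensitivity $(\Gamma^\top|A_{\cdot l}|,\kappa(t-\cdot))$. The martingale isometry completes the proof. ∎

The next lemma explains the weights in (2).

**Lemma 5.** *Let $z=\mathbb EZ$, and let $V$ be the number of false claims of the proposal. Then $\|z\|_2^2\le C\rho$ and*
$$
V\le C\big(b^{-2}\|z\|_2^2+b^{-1}\rho\big).
$$

*Proof.* Since $|h_j|\le C$ and $z_{ij}=\mathbb E(h_j\Delta_i)$, we have $|z_{ij}|\le Cr_i$. This gives the first bound.

Fix $t$ and $j$, and write $\lambda_k^s(u)=g(y_k(u)+\beta_{kj}\kappa(u-s))$. Consider the likelihood of the spikes in $(t-1,t)$ given the earlier history. On $A_j^0$, adding a spike of $j$ at $s$, with all other spikes held fixed, multiplies this likelihood by $Q_s\mathcal E_s$, where
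$$
Q_s=\lambda_j(s)\exp\Big(-\sum_{k\in J_j}\int_s^t(\lambda_k^s-\lambda_k)\,du\Big),
$$
$$
\mathcal E_s=\exp\sum_{k\notin J_j}\Big(\int_s^t\log\frac{\lambda_k^s}{\lambda_k}\,dN_k-\int_s^t(\lambda_k^s-\lambda_k)\,du\Big).
$$
Put $q_j=\int_{t-1}^tQ_s\mathcal E_s\,ds$. On $A_j^1$, let $\zeta$ be the time of the spike of $j$. Integrating over this time shows that, for bounded $\varphi$ and $x=x(t)$,
$$
\mathbb E\big[\mathbf 1_{A_j^1}\varphi(x-\kappa(t-\zeta)e_j)\big]=\mathbb E\big[\mathbf 1_{A_j^0}q_j\varphi(x)\big].
$$
Taking $\varphi=\Delta_i$, regarded as a function of $x$, gives
$$
z_{ij}=\mathbb E\big[\mathbf 1_{A_j^1}\{\Delta_i(x)-\Delta_i(x-\kappa(t-\zeta)e_j)\}\big]+\mathbb E\big[\mathbf 1_{A_j^0}(q_j-\hat q_j)\Delta_i\big].\tag{9}
$$

*The first term.* Suppose $\hat\beta_{ij}\ge b/2$ and $\beta_{ij}\le0$; the other kind of false claim is symmetric. Since $g$ is increasing, the first term is at most
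$$
-\mathbb E\big[\mathbf 1_{A_j^1}\{g(\hat y_i)-g(\hat y_i-b\kappa(t-\zeta)/2)\}\big].
$$
The event $A_j^1$ occurs if the measures $\Pi_k$, $k\in J_j$, have just one point in $(t-1,t)$, and that point belongs to $\Pi_j$ and has height at most $\lambda_-$. Hence
$$
\mathbb E[\mathbf 1_{A_j^1}\kappa(t-\zeta)]\ge\tfrac12\lambda_-e^{-(d+1)\lambda_+}.
$$
Restricting to $\{|\hat y_i|\le K_0\}$ loses at most half of this bound when $K_0$ is a large constant. The first term in (9) is therefore at most $-cb$.

*The second term.* Its size is at most $\omega_jr_i$, where $\omega_j=\|q_j-\hat q_j\|_{L^2}$. The variable $Q_s$ is bounded. It differs from the integrand of $\hat q_j$ by at most $C\sum_{k\in J_j}(r_k+|\delta_{kj}|)$ in $L^2$.

The variable $\mathcal E_s$ is the terminal value of a mean-one likelihood-ratio martingale. So is
$$
\mathcal E_s^2\exp\Big(-\sum_{k\notin J_j}\int_s^t\frac{(\lambda_k^s-\lambda_k)^2}{\lambda_k}\,du\Big).
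$$
For $k\notin J_j$ we have $\beta_{kj}=\delta_{kj}$, and $\sum_k\beta_{kj}^2\le1$. Thus
$$
\mathbb E(\mathcal E_s-1)^2\le\exp\Big(C\sum_{k\notin J_j}\beta_{kj}^2\Big)-1\le C\sum_k\delta_{kj}^2.
$$
It follows that $\omega_j^2\le C(\sum_{k\in J_j}r_k^2+\sum_k\delta_{kj}^2)$. Each $k$ lies in at most $d+1$ sets $J_j$, so Lemma 3 gives $\sum_j\omega_j^2\le C\rho$.

By (9), each false claim has $|z_{ij}|\ge cb/2$ or $\omega_jr_i\ge cb/2$. Since $\sum_{\hat E}\omega_jr_i\le d(\sum_j\omega_j^2+\rho)\le C\rho$, the result follows. ∎

**Lemma 6.** *Suppose the column sums of each $\Omega^{(m)}$ are at most $\gamma$. For $\vartheta\in\mathcal L$, let $\rho(\vartheta)$ be the sum of $\rho$ over experiments. Estimator (1), computed from trials, satisfies*
$$
\mathbb E\rho(\hat\vartheta)\le C\min_{\vartheta\in\mathcal L}\{\rho(\vartheta)+\ell(\vartheta)/\tau\}.
$$

*Proof.* For one experiment and a fixed proposal, put
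$$
\mathcal H=\sum_i\int_0^\tau\big(\hat\lambda_i^{1/2}-\lambda_i^{1/2}\big)^2dt,\qquad F=\sum_ir_i\int_0^\tau|\Delta_i|\,dt.
$$
Completing a square gives $\mathcal H/2\ge tF-2\lambda_+t^2\tau\rho$ for $t>0$. By Lemma 3, $\mathbb EF\ge c\tau\rho$. Also, $F$ has sensitivity $(C\Gamma^\top r,\psi_\tau)$, with $\|\Gamma^\top r\|_2^2\le C\rho$ and $\|\Gamma^\top r\|_\infty\le C$. Lemma 2(3), with $t$ a small constant, gives $\mathbb Ee^{-\mathcal H/2}\le e^{-2c\tau\rho}$. By independence, the same holds after summing $\mathcal H$ and $\rho$ over experiments.

Let $\mathrm{LR}(\vartheta)$ be the log-likelihood in (1) minus its value at the true networks. Then $\exp\{(\mathrm{LR}+\mathcal H)/2\}$ is the terminal value of a likelihood-ratio martingale. Cauchy–Schwarz gives $\mathbb Ee^{\mathrm{LR}(\vartheta)/4}\le e^{-c\tau\rho(\vartheta)}$. Summing over the list,
$$
\mathbb E\exp\{\mathrm{LR}(\hat\vartheta)/4-\ell(\hat\vartheta)+c\tau\rho(\hat\vartheta)\}\le1.
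$$
Jensen's inequality and the definition of $\hat\vartheta$ give $c\tau\mathbb E\rho(\hat\vartheta)\le\ell(\vartheta)-\mathbb E\,\mathrm{LR}(\vartheta)/4$ for every $\vartheta$. Finally, $-\mathbb E\,\mathrm{LR}(\vartheta)\le\tau\rho(\vartheta)/\lambda_-$. ∎

### A.2 Validity and Power

**Proof of Theorem 1:** By Lemma 1, replace segments 2 to 5 by independent trials, and condition on the proposals. We first show that in each experiment
$$
\|\operatorname{Cov}Z\|_{\rm op}+\|\operatorname{Cov}Y\|_{\rm op}\le C/\tau.\tag{10}
$$
Write $d\hat\epsilon_i=d\tilde N_i+\Delta_i\,dt$, and take a linear combination of the statistics with coefficients of unit norm. Its martingale part has variance at most $C/\tau$. For $Z$ this uses $|h_j|\le C$ and the degree bound, and for $Y$ it uses Lemma 3. It remains to bound the drift parts.

Let $\mathcal N_j$ consist of $J_j$ and the proposed parents of its members. A spike of unit $l$ at time $u<t$ changes $h_j(t)$ by at most $Ce^{-\nu(t-u)}\mathbf 1_{\{l\in\mathcal N_j\}}$. Thus $\int_0^\tau\sum_{\hat E}v_{ij}h_j\Delta_i\,dt$ has sensitivity $(a,\psi_\tau)$, where
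$$
a_l=C\sum_{(i,j)\in\hat E}|v_{ij}|\big(\mathbf 1_{\{l\in\mathcal N_j\}}+\Gamma_{il}\big).
$$
Each $\mathcal N_j$ has at most $(d+1)^2$ members, and each unit lies in at most $(d+1)^2$ of these sets. Hence $\|a\|_2\le C\|v\|_2$, and Lemma 2 gives the bound for $Z$.

Lemma 2 handles the entries $Y_{i0}$ in the same way. For the other entries of $Y$, with coefficient matrix $A$, regard the two trials as one network on $2p$ units. The means cancel in the differences, so Lemma 4 applies with the matrix $\left(\begin{smallmatrix}A&-A\\-A&A\end{smallmatrix}\right)$. This proves (10).

Let $U=\sum_{m\in G}U_m$, let $u=\mathbb EU$, and let $\rho_G$ be the sum of $\rho$ over $G$. In each experiment, $\mathbb EU_m=b^{-2}\|z\|_2^2+b^{-1}\|S\|_2^2$. Lemmas 3 and 5 give
$$
V_G\le Cu,\qquad u\le C\rho_G/b^2.
$$
The inner product of two independent vectors with common mean $v$ and covariance $\Sigma$ has variance $2v^\top\Sigma v+\operatorname{tr}\Sigma^2$. So, when $n_G\ge1$, (10) gives
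$$
\operatorname{Var}U\le C\Big(\frac u{Tb^2}+\frac{n_G+b^2p^2|G|}{T^2b^4}\Big)\le C(u\eta_G+\eta_G^2).
$$
By Chebyshev's inequality, for a suitable $C_2$ we have $|U-u|\le u/2+C_2\eta_G/\varepsilon$ with probability at least $1-\varepsilon$. On this event, for a suitable $C_1$,
$$
V_G\le\bar V_G\le C\big(\rho_G/b^2+\eta_G/\varepsilon\big).\tag{11}
$$
This is trivial when $n_G=0$. The theorem follows from $\rho\le CD$. ∎

**Proof of Theorem 2:** The event $\mathrm{FDP}_G>\alpha$ requires $V_G>\bar V_G$, so validity follows from Theorem 1.

For power, work with independent trials. This costs at most $\alpha/3$ by Lemma 1 and (3). A strong edge that is not proposed with the correct sign has $|\delta_{ij}|\ge b/2$. By Lemma 3, a block contains at most $C\rho_G/b^2$ such edges.

Call a block *good* if $\rho_G\le c_1b^2pL$, where $c_1$ is small. A good block has $pL/8\le n_G\le dpL$. By (3) and (11), it is reported with conditional probability at least $1-\varepsilon$.

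There are at most $\rho(\hat\vartheta)/(c_1b^2pL)$ other blocks, and an unreported block loses at most $dpL$ proposed claims. Since there are at least $pM/4$ strong edges, the expected fraction missed is at most
$$
\frac{C\,\mathbb E\rho(\hat\vartheta)}{b^2pM}+4d\varepsilon.
$$
The second term equals $\alpha/3$. The first is at most $\alpha/3$ by Lemma 6 and the hypotheses. ∎

### A.3 Lower Bounds and Optimal Times

We use two standard likelihood formulas. For Poisson laws on $[0,T]$ with deterministic intensities,
$$
\mathbb E_0\Big[\frac{dP_1}{dP_0}\frac{dP_2}{dP_0}\Big]=\exp\int_0^T\frac{(\lambda_1-\lambda_0)(\lambda_2-\lambda_0)}{\lambda_0}\,dt.\tag{12}
$$
For intensities that are predictable in the observed filtration, bounded, and bounded away from zero,
$$
\mathrm{KL}(P_1\|P_0)\le\mathbb E_1\int_0^T\frac{(\lambda_1-\lambda_0)^2}{\lambda_0}\,dt.\tag{13}
$$

**Lemma 7.** *Let $x=\kappa*dN$, where $N$ is a homogeneous Poisson process of rate at most $4\lambda_+$. For $0<a\le1$ and $T\ge1$, put $W=\int_0^T\min(a^2x(t)^2,1)\,dt$. For every constant $C_0$, there is $C$ such that $\mathbb Ee^{C_0W}\le e^{CTa^2}$.*

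*Proof.* Let $n_k=N([k,k+1))$ for $k\in\mathbb Z$. Cauchy–Schwarz gives $x(t)^2\le C\sum_{k\le t}e^{-\nu(t-k)}n_k^2$. Since $\int_0^\infty\min(ue^{-\nu t},1)\,dt\le C\log(1+u)$,
$$
W\le C\sum_{k\le T}\log\big(1+Ca^2e^{\nu\min(k,0)}n_k^2\big).
$$
The $n_k$ are independent and have all moments. So $\mathbb Ee^{C_0W}\le\prod_{k\le T}(1+Ca^2e^{\nu\min(k,0)})\le e^{CTa^2}$. ∎

**Proof of Theorem 3:** We may assume that $Tb$ is small. Write $g_k=g^{(k)}(0)$ and $n=\lfloor p/4\rfloor$. Call the $n$ connected pairs *receivers*, and group $2n$ other units into $n$ pairs of *senders*. Set
$$
a=\sqrt{b/g_1},\qquad\mu'=2g_0b-\frac{g_0g_2b}{2g_1^2}.
$$
Under the prior, match sender pairs to receiver pairs uniformly at random. Both receivers in a pair have background parameter $\mu'$ and input $a\xi$, where $\xi=x_k-x_{k'}$ comes from their senders $k,k'$. All other parameters are zero. These networks lie in $\Theta$ for small $b$ and share no edge with $\theta^{\rm pair}$.

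In both models, all other units are independent Poisson processes of rate $g_0$, and the two receivers in a pair have equal intensities. The labels of their spikes are therefore fair coin flips. It suffices to keep the superposition of each receiver pair.

*Step 1: the matching is hidden.* Let $X$ be the whole history of a sender pair, and let $Y$ be its receivers' superposition on $[0,T]$. Let $1+k(X,Y)$ be their joint density relative to the product of the marginals.

The marginal density of $Y$ is an average of conditional densities over an independent copy $X'$. Apply Jensen's inequality to its reciprocal, and then (12) and Lemma 7. This gives
$$
1+\|k\|_{L^2}^2\le\mathbb E\exp\Big(C\int_0^T\min\{a^2(\xi-\xi')^2,1\}\,dt\Big)\le e^{CTb}.
$$
Relative to independent senders and receivers, the mixture has density
$$
\mathsf L=\frac1{n!}\sum_\sigma\prod_{i=1}^n\{1+k(X_{\sigma(i)},Y_i)\},
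$$
as in the broken sample problem (Bai and Hsing, 2005).

Expand the product, and group terms by their set of receivers and set of senders. Different groups are orthogonal, because $k$ has mean zero in each argument. There are $\binom nr^2$ groups of order $r$, each with norm at most $\binom nr^{-1}\|k\|_{L^2}^r$. Hence
$$
\mathbb E\mathsf L^2-1\le\sum_{r\ge1}\|k\|_{L^2}^{2r}\le CTb.
$$
At a cost of $C\sqrt{Tb}$ in total variation, we may thus let the receiver pairs be driven by independent unobserved copies of $\xi$.

*Step 2: comparing one receiver pair.* Let $N$ now denote the superposition and $\Lambda$ its intensity in the full filtration. Write $\pi_t$ and $\operatorname{Cov}_t$ for expectation and covariance given $N$ on $[0,t)$. Put
$$
\bar\Lambda_t=\pi_t(\Lambda_t),\qquad z_t=\int_0^{t-}e^{-(t-s)}(dN_s-2g_0\,ds).
$$
Below, $O(\cdot)$ holds in every fixed $L^q$, uniformly in $t$. We show that in both models
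$$
\bar\Lambda_t=2g_0+2g_1b(2g_0+z_t)+O(b^2).\tag{14}
$$

We use the point-process filtering equation (Brémaud, 1981, Chapter IV). Suppose $F$ has all moments and $dF_t+jF_t\,dt$ is a martingale increment with no jumps in common with $N$. Then
$$
\pi_t(F_t)=e^{-jt}\,\mathbb EF_0+\int_0^{t-}e^{-j(t-s)}\frac{\operatorname{Cov}_s(F_s,\Lambda_s)}{\bar\Lambda_s}\,(dN_s-\bar\Lambda_s\,ds).\tag{15}
$$
For $j>0$, the Burkholder–Rosenthal inequality shows that a covariance of order $O(u)$ gives an integral of order $O(u)$.

Under $\theta^{\rm pair}$, we have $\Lambda_t=2g(bx_t)$, where
$$
x_t=2g_0+z_t+e^{-t}(x_0-2g_0).
$$
Here $\mathbb Ex_0=2g_0+O(b)$ and $\operatorname{Cov}_s(x_0,\Lambda_s)=O(b)$. Applying (15) with $F_t=x_0$ and $j=0$ gives $e^{-t}\{\pi_t(x_0)-2g_0\}=O(b)$. Taylor expansion proves (14).

Under common input, $\Lambda_t=2g(\mu'+a\xi_t)$. The process $\xi$ decays at unit rate and jumps by $+1$ and by $-1$, each at rate $g_0$. The polynomials
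$$
\xi,\qquad\xi^2-g_0,\qquad\xi^3-3g_0\xi
$$
have mean zero and satisfy (15) with $j=1,2,3$. Their conditional covariances with $\Lambda$ are $O(a)$. Thus $\pi_t(\xi)$, $\pi_t(\xi^2)-g_0$ and $\pi_t(\xi^3)$ are all $O(a)$.

It follows that $\operatorname{Cov}_t(\xi^2,\xi)=O(a)$, and hence $\operatorname{Cov}_t(\xi^2,\Lambda)=O(a^2)$. A second use of (15) improves the second moment to $\pi_t(\xi^2)=g_0+O(a^2)$. Taylor expansion now gives
$$
\bar\Lambda_t=2g_0+O(a^2),\qquad\operatorname{Cov}_t(\xi,\Lambda)=2ag_0g_1+O(a^3).
$$
A third use of (15) gives $\pi_t(\xi)=ag_1z_t+O(a^3)$. Expanding $g$ through third order,
$$
\bar\Lambda_t=2g_0+2g_1\mu'+2g_1^2a^2z_t+g_0g_2a^2+O(a^4).
$$
By the choice of $a$ and $\mu'$, this is (14).

Let $Q$ be the law on $[0,T]$ with intensity $2g(b(2g_0+z_t))$. By (13) and (14), each of the two receiver laws has divergence at most $CTb^4$ from $Q$. Pinsker's inequality for the $n$-fold products, together with Step 1, proves the theorem. ∎

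**Proof of Theorem 4:**

*Upper bounds.* Round every parameter toward zero to a multiple of $c_2b$, where $c_2$ is small. This maps $\Theta_b$ into proposals and gives $\sum_mD\le(d+1)^2c_2^2b^2pM$. Since $b\ge1/p$, there are at most $e^{Cp\log p}$ rounded networks. The list of rounded tuples from $\mathcal A_K$ therefore admits a uniform code with
$$
\ell\le CKp\log p+M\log K.
$$
Apply Theorem 2 with $L=1$ and with $L=M$. In the second case, use $1/(b\sqrt M)\le1+1/(b^2M)\le1+T_{\rm est}$.

*Setup for the lower bounds.* Let $n=\lceil p/4\rceil$. A *matching network* has $\mu=0$ and $n$ vertex-disjoint edges of weight $b$, each from a sender to a receiver. It belongs to $\Theta_b$ for small $b$.

Reveal the senders' whole histories, which can only help a procedure. Let $P_w$ be the law of one sender–receiver pair with weight $w$. Different pairs are independent. By (13),
$$
\mathrm{KL}(P_w\|P_0)\le CTw^2.\tag{16}
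$$

*The term $T_{\rm est}$.* Take a procedure that is valid and has power at least $1-\alpha$ on $\mathcal A_K$. Discard its report in every experiment where it makes more than $3n/2$ claims.

For matching networks, a block with $\mathrm{FDP}_G\le\alpha$ has at most $nL/19$ false claims. At most a fraction $2/19$ of its experiments is then discarded. The trimmed procedure therefore has power at least $1-2\alpha-2/19>0.79$.

For $K\ge2$, fix $K$ edge-disjoint matchings, and assign one to each experiment independently and uniformly. In some experiment $m$, a uniformly chosen true edge is reported with probability at least $0.79$. If the data of $m$ come instead from the empty network, this probability is at most $3/(2K)$. Data processing and (16) give $c\log K\le CnTb^2$.

Next, split the experiments into $K$ groups of size at most $2M/K$. For each group, independently assign the $n$ receivers to distinct senders chosen uniformly from a pool of $2n$. Also discard the claims for any receiver with more than six claims in an experiment. This affects at most $n/4$ receivers per experiment, so the power remains above $1/2$.

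Hence, for some $m$ and $i$, the true input of $i$ is reported in $m$ with probability at least $1/2$. Generate the data instead with that input removed throughout the group of $m$. Given the other assignments, the assigned sender is then uniform on $n+1$ units and independent of the data. It is reported with probability at most $6/n$. Data processing gives $c\log p\le C(M/K)Tb^2$. Together, the two bounds give $T\ge cT_{\rm est}$.

*The term $b^{-2}(pL)^{-1/2}$.* We may assume $Tb^2\le1$. Let all experiments share one matching network. Choose a block with power at least $1-\alpha$, and let $s=nL$ be its number of edges. Let $\mathcal B$ be the event that at least $s/2$ of these edges are reported and that the block has at most $2s$ claims. Then $\mathbb P(\mathcal B)\ge1-3\alpha$.

Now replace each weight in this block independently by $0$ or $2b$, with equal probabilities. Put $u_w=g(wx)-g(bx)$. By (12),
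$$
1+\chi^2\big(\tfrac12P_0+\tfrac12P_{2b}\,\big\|\,P_b\big)=\frac14\sum_{w,w'\in\{0,2b\}}\mathbb E\exp\int_0^T\frac{u_wu_{w'}}{g(bx)}\,dt.
$$
Use $e^v\le1+v+v^2e^{|v|}$. Since $|u_0+u_{2b}|\le Cb^2x^2$, the linear terms contribute at most $CTb^4$. Each exponent has size at most $CW$, with $W$ as in Lemma 7 for $a=b$. Since $\|W\|_{L^4}\le CTb^2$, Cauchy–Schwarz and Lemma 7 bound the remaining terms by $C(Tb^2)^2$.

If $Tb^2\sqrt s$ is a small enough constant, the full mixture is therefore within total variation $0.01$ of the original law. By (16), we may also assume $\mathrm{TV}(P_0,P_{2b})\le0.01$.

Let $V'$ count the reported matching edges whose weight is zero. Conditioning on one weight at a time gives, under the mixture,
$$
\mathbb E(V'\mathbf 1_{\mathcal B})\ge\frac12\Big\{\frac s2(1-3\alpha-0.01)-0.01s\Big\}>0.2s.
$$
Validity gives $\mathbb E(V'\mathbf 1_{\mathcal B})\le2\alpha s+\alpha s\le0.15s$, a contradiction. Hence $T\ge cb^{-2}(pL)^{-1/2}$.

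*The term $1/b$.* Let all experiments have network $\theta^{\rm pair}\in\Theta_b$. In some experiment $m$, with probability at least $1-3\alpha$, the report is nonempty and at least a fraction $1-\alpha$ of it consists of edges of $\theta^{\rm pair}$.

Replace the network of $m$ by a draw from the prior in Theorem 3. The same event now implies $\mathrm{FDP}_{\{m\}}>\alpha$, so it has probability at most $\alpha$. Therefore
$$
1-4\alpha\le C\big(\sqrt{Tb}+\sqrt{pTb^4}\big).
$$
For $p\le b^{-3}$, this gives $T\ge c/b$.

*Family-wise error.* Let all experiments share one matching network, and put $s=nM$. Suppose $Tb^2\le c\log s$ with $c$ small. By (12) and Lemma 7, both $1+\chi^2(P_0\|P_b)$ and $1+\chi^2(P_b\|P_0)$ are at most $s^{1/12}$.

Delete each edge independently with probability $s^{-2/3}$. The resulting mixture has $\chi^2$-divergence at most $\exp(s^{-1/4})-1$ from the original law.

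Let $\mathsf R_e$ be the likelihood ratio $dP_0/dP_b$ for edge $e$. Markov's inequality gives $P_b(\mathsf R_e<s^{-1/6})\le s^{-1/12}$. So, with probability at least $1-2\alpha-o(1)$ as $s\to\infty$, the procedure reports at least $s/4$ edges with $\mathsf R_e\ge s^{-1/6}$. The same holds under the mixture.

Given the data, these edges are deleted independently, each with probability at least $s^{-5/6}/2$. The probability that none is deleted is at most $\exp(-s^{1/6}/8)$. The average FWER under the mixture is thus at least $1-2\alpha-o(1)$, which exceeds $\alpha$ for $p\ge p_0$. This contradiction proves (c). ∎
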